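\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}

\title{A short proof of Shiroma-Yamamoto's theorem on symmetric
eigendecomposition refinement for multiple eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric matrix with multiple eigenvalues, Ogita-Aishima's
refinement algorithm drops some of the equations that define an
eigendecomposition and imposes symmetry conditions in their place.
Shiroma and Yamamoto justified this by showing that, for a sufficiently
accurate initial approximation, the reduced nonlinear system has no
spurious solution near the desired one. Their proof bounds every entry
of the Jacobian of a fixed-point mapping. We give a short proof that
rests on one matrix identity and one norm estimate. It also gives a
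stronger result: if the desired correction matrix has 2-norm at most
$1/4$, no other correction of 2-norm at most $1/4$ solves the reduced
system. This constant depends on neither the order of the matrix nor its
eigenvalue gaps. As in the original theorem, the system is formed with
the exact grouping of equal eigenvalues.
\end{abstract}

\section{Introduction}
Let a symmetric matrix $A\in\mathbb{R}^{n\times n}$ be given, together
with a nonsingular matrix $\tilde{X}$ whose columns approximate an
orthonormal basis of its eigenvectors. To refine $\tilde{X}$ is to find
a correction $F$ for which $X=\tilde{X}(I+F)$ is orthogonal and
$X^{\top}AX$ is diagonal. Ogita and Aishima \cite{Ogita18} obtained a
locally quadratically convergent method by linearizing these two
requirements in $F$. Later developments include the treatment of
clustered eigenvalues \cite{Ogita19}, control of the forward error
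\cite{TeraoOzaki26} and an extension to non-Hermitian matrices
\cite{Terao26}.

If two columns belong to the same eigenvalue, the method of
\cite{Ogita18} discards the off-diagonal equation that couples them and
requires the two corresponding entries of $F$ to be equal. Shiroma and
Yamamoto \cite{Shiroma20} asked why a necessary condition may be
discarded. They proved that, when $\tilde{X}$ is accurate enough, the
same exchange of equations in the nonlinear system creates no new
solution near the desired one. For this they express the system as a
fixed-point problem, establish seven auxiliary inequalities, bound six
types of partial derivatives, and apply the mean value theorem and
Banach's fixed-point theorem. We know of no other proof of their result.

In this paper, we prove their theorem by showing directly that the
residuals of the discarded equations are zero. The argument uses no
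derivatives and no iteration, and it needs no lower bound on the
eigenvalue gaps. As a result, ``accurate enough'' becomes a bound on the
desired correction by an absolute constant. Like \cite{Shiroma20}, we
deal with exactly multiple eigenvalues and with the solutions of the
nonlinear system. We make no claim about clusters or about the
convergence of the algorithm.

Throughout, $I$ is the identity matrix, $\|\cdot\|_2$ is the spectral
norm and $\|\cdot\|_F$ is the Frobenius norm. We use the standard
inequality $\|UMV\|_F\le\|U\|_2\|M\|_F\|V\|_2$. All matrices are real,
and an asterisk only labels the desired solution.

\section{Ogita-Aishima's equations}
\subsection{The basic equations}
The unknowns are $F=(f_{ij})$, with $\|F\|_2<1$, and a diagonal matrix
$D$. Put $R=I-\tilde{X}^{\top}\tilde{X}$ and
$S=\tilde{X}^{\top}A\tilde{X}$. In \cite{Ogita18,Shiroma20}, the
requirements $X^{\top}X=I$ and $X^{\top}AX=D$ take the form
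\begin{align}
F+F^{\top} &= R+\Delta_1(F), \label{eq:orth}\\
D-DF-F^{\top}D &= S+\Delta_2(F,D), \label{eq:diag}
\end{align}
where, with $\Delta=(I+F)^{-1}-I+F$,
\begin{align*}
\Delta_1(F) &= \Delta+\Delta^{\top}+(F-\Delta)^{\top}(F-\Delta),\\
\Delta_2(F,D) &= -D\Delta-\Delta^{\top}D\\
&\quad -(F-\Delta)^{\top}D(F-\Delta).
\end{align*}
One step of the basic algorithm solves (\ref{eq:orth}) and
(\ref{eq:diag}) with $\Delta_1$ and $\Delta_2$ deleted.

\subsection{The equations for multiple eigenvalues}
Since the basis of an eigenspace can be rotated, one particular solution
has to be selected as the target. Following \cite{Ogita18,Shiroma20}, we
let $F^*$ be a correction with $\|F^*\|_2<1$ such that
\begin{itemize}
\item[(i)] $X^*=\tilde{X}(I+F^*)$ is orthogonal and
$D^*=(X^*)^{\top}AX^*$ is diagonal, with diagonal entries
$d_1^*,\ldots,d_n^*$;
\item[(ii)] $f_{ij}^*=f_{ji}^*$ whenever $d_i^*=d_j^*$.
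\end{itemize}
The matrix $F^*$ in the hypothesis of Shiroma-Yamamoto's theorem has
these properties by definition, and they are the only part of its
definition that we use.

Denote the distinct eigenvalues of $A$ by $\lambda_1,\ldots,\lambda_m$
and define $\mathcal{K}(i)$ by $d_i^*=\lambda_{\mathcal{K}(i)}$. For the
unknown $F$, the normalization (ii) reads
\begin{equation}
f_{ij}=f_{ji}\quad(\mathcal{K}(i)=\mathcal{K}(j)). \label{eq:sym}
\end{equation}
{\bf Problem P} consists of (\ref{eq:orth}), (\ref{eq:diag}) and
(\ref{eq:sym}). {\bf Problem P'} consists of (\ref{eq:orth}),
(\ref{eq:sym}) and only those entries $(i,j)$ of (\ref{eq:diag}) for
which $i=j$ or $\mathcal{K}(i)\ne\mathcal{K}(j)$. The algorithm for
multiple eigenvalues is based on {\bf P'}, again with $\Delta_1$ and
$\Delta_2$ deleted.

\subsection{The theorem treated in this paper}
Write ${\bm z}^*=(F^*,D^*)$ and let $B_{\delta}({\bm z}^*)$ be the set
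of pairs $(F,D)$, with $D$ diagonal, that satisfy
\[
\|F-F^*\|_F^2+\|D-D^*\|_F^2\le\delta^2 .
\]
Let $\eta=\min_{k\ne\ell}|\lambda_k-\lambda_{\ell}|$. The main theorem
of \cite{Shiroma20} (Theorem 3.5 of the arXiv version) states that
${\bm z}^*$ is the only solution of {\bf P'} in $B_{\delta}({\bm z}^*)$,
provided that $\|F^*\|_2$ is sufficiently small and
$\delta<\min\{\eta/3,\|F^*\|_2\}$. The smallness conditions used there
include $\|F^*\|_2<1/20$ and
\[
216(n^2+n)\|A\|_2\|F^*\|_2<\eta .
\]
We shall see that $\|F^*\|_2\le 1/8$ is enough.

\section{Residual analysis of Ogita-Aishima's equations}
\subsection{The idea}
For an $n\times n$ matrix $M$, let $\Pi(M)$ be the result of setting to
zero the entries with $\mathcal{K}(i)\ne\mathcal{K}(j)$. We call $M$
{\it block diagonal} if $\Pi(M)=M$. The map $\Pi$ is linear and does not
increase the Frobenius norm. Since the $(i,j)$ entry of $D^*M-MD^*$ is
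$(d_i^*-d_j^*)m_{ij}$, we have
\begin{equation}
\Pi(D^*M)=\Pi(MD^*), \label{eq:comm}
\end{equation}
and every matrix that commutes with $D^*$ is block diagonal.

A solution of {\bf P'} might leave a residual $N$ in (\ref{eq:diag}) and
an error $W=D^*-D$ in the eigenvalues. Using (\ref{eq:comm}), we show
that $N$ and $W$ agree up to a small relative error. But $W$ is diagonal
and $N$ has zero diagonal, so both must vanish.

Two ingredients are borrowed. Multiplying a residual by exact
eigenvectors to obtain a Sylvester equation, as in (\ref{eq:key}) below,
is the device of Davis and Kahan \cite{Davis70}. Their $\sin\theta$
theorem uses the blocks in which the eigenvalues are separated, whereas
we use those in which they coincide. Our last step is the uniqueness of
the polar decomposition, on which Ogita and Aishima's choice of $F^*$
rests \cite{Ogita18}.

\subsection{Uniqueness of the solution of P'}
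We begin by undoing the expansion that leads to (\ref{eq:orth}) and
(\ref{eq:diag}). The unexpanded equations are the usual starting point
of the algorithm; see, e.g., \cite[Section 2.4]{TeraoOzaki26}.

\begin{Lem}\label{lem:rewrite}
Let $\|F\|_2<1$, let $D$ be diagonal, and put $H=I+F$ and
\[
N=S-H^{-\top}DH^{-1}.
\]
Then (\ref{eq:orth}) holds if and only if $\tilde{X}H$ is orthogonal,
and the $(i,j)$ entry of (\ref{eq:diag}) holds if and only if
$N_{ij}=0$.
\end{Lem}

\begin{proof}
Inserting $\Delta=H^{-1}-I+F$ and $F-\Delta=I-H^{-1}$ in the definitions
gives
\begin{align*}
\Delta_1(F) &= F+F^{\top}-I+H^{-\top}H^{-1},\\
\Delta_2(F,D) &= D-DF-F^{\top}D-H^{-\top}DH^{-1}.
\end{align*}
So (\ref{eq:orth}) says $\tilde{X}^{\top}\tilde{X}=H^{-\top}H^{-1}$, and
the right-hand side of (\ref{eq:diag}) minus its left-hand side is $N$.
\end{proof}

In particular, by (i) and (ii), ${\bm z}^*$ solves {\bf P} and hence
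{\bf P'}. The next lemma is the core of the proof.

\begin{Lem}\label{lem:unique}
Let $\|F^*\|_2\le\frac14$. If $(F,D)$ solves {\bf P'} and
$\|F\|_2\le\frac14$, then $(F,D)=(F^*,D^*)$.
\end{Lem}

\begin{proof}
Take $H$ and $N$ as in Lemma \ref{lem:rewrite}. Then $X=\tilde{X}H$ is
orthogonal, and $N$ is block diagonal with zero diagonal. Put
$H^*=I+F^*$, $W=D^*-D$ and
\[
Q=(X^*)^{\top}X=(X^*)^{-1}X=(H^*)^{-1}H .
\]
The matrix $Q$ is orthogonal, and
\[
\|Q-I\|_2=\|(H^*)^{-1}(F-F^*)\|_2\le\tfrac43\cdot\tfrac12=\tfrac23 .
\]
Since $(H^*)^{\top}SH=(X^*)^{\top}AX=D^*Q$ and
$(H^*)^{\top}H^{-\top}=Q^{-\top}=Q$, we have the identity
\begin{equation}
(H^*)^{\top}NH=D^*Q-QD. \label{eq:key}
\end{equation}

Applying $\Pi$ and using (\ref{eq:comm}), we get
$\Pi((H^*)^{\top}NH)=\Pi(QW)$. As $N$ and $W$ are block diagonal, this
can be written as
\begin{align*}
N-W &= \Pi\bigl((Q-I)W\bigr)\\
&\quad-\Pi\bigl((F^*)^{\top}N+NF+(F^*)^{\top}NF\bigr).
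\end{align*}
The nonzero entries of $N$ and $W$ occupy disjoint positions, so
$\|N-W\|_F^2=\|N\|_F^2+\|W\|_F^2$. Therefore
\begin{align*}
\|N-W\|_F
&\le \tfrac23\|W\|_F+\bigl(\tfrac14+\tfrac14+\tfrac1{16}\bigr)\|N\|_F\\
&\le \tfrac23\bigl(\|W\|_F+\|N\|_F\bigr)\\
&\le \tfrac{2\sqrt2}{3}\|N-W\|_F .
\end{align*}
Because $2\sqrt2<3$, this forces $N=W=0$. Thus the discarded equations
hold and $D=D^*$.

Now (\ref{eq:key}) says that $Q$ commutes with $D^*$, so $Q$ is block
diagonal. Hence $H=H^*Q$ gives $C=C^*Q$, where $C=\Pi(H)$ and
$C^*=\Pi(H^*)$. These two matrices are symmetric by (\ref{eq:sym}) and
(ii). They are positive definite, since every principal submatrix of $F$
or $F^*$ has 2-norm less than $1$. Moreover,
\[
C^2=CC^{\top}=C^*QQ^{\top}C^*=(C^*)^2 .
\]
A symmetric positive definite matrix has only one symmetric positive
definite square root \cite[Theorem 7.2.6]{Horn13}. So $C=C^*$, whence
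$Q=I$ and $F=F^*$.
\end{proof}

Every pair in $B_{\delta}({\bm z}^*)$ satisfies
$\|F\|_2\le\|F^*\|_2+\delta$. Lemma \ref{lem:unique} therefore yields
the theorem of Shiroma and Yamamoto, with an explicit constant.

\begin{Thm}
If $\delta\ge0$ and $\|F^*\|_2+\delta\le\frac14$, then {\bf P'} has
exactly one solution in $B_{\delta}({\bm z}^*)$, namely the solution
${\bm z}^*$ of {\bf P}. In particular, this holds whenever
$\|F^*\|_2\le\frac18$ and $0\le\delta<\min\{\eta/3,\|F^*\|_2\}$.
\end{Thm}

The condition $\delta<\eta/3$ is thus unnecessary, and Lemma
\ref{lem:unique} shows that $D$ need not even be assumed close to $D^*$.
The eigenvalue gaps do enter the convergence analysis of the algorithm
in \cite{Ogita18} and the contraction estimate in \cite{Shiroma20},
neither of which we have reproved. They play no part in the reason why,
for small corrections, the equations inside an eigenspace may be
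discarded.

\end{document}
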